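# Annealed ViscoReg Reaches the Signed Distance Function in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Signed Distance Functions (SDFs) are trained on an Eikonal loss that is nonconvex and has infinitely many spurious minimizers. ViscoReg adds a viscous term to this loss and decays the viscosity to zero during training. Its dynamics have so far been analyzed only by linearizing about a plane at fixed viscosity. We prove global convergence of the nonlinear annealed flow. On any smooth bounded domain in two or three dimensions, and from any initialization, the gradient flow of the $L^1$ ViscoReg loss reaches the SDF *exactly, in finite time*. It suffices to keep the decay rate below a constant, which is independent of how small the viscosity becomes. The result survives small persistent errors in the gradient. Without annealing, convergence can take a time exponential in the inverse viscosity. For models that are linear in their parameters, annealed stochastic gradient descent needs only polynomially many parameters and samples. The main tool is a weighted $L^1$ estimate for the linearized viscous Eikonal equation that is uniform in the viscosity.

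## 1 Introduction

Implicit neural representations describe a shape by a network whose zero level set is the surface. Usually the network is asked to approximate the SDF (Park et al., 2019; Gropp et al., 2020). On the volume $\Omega$ enclosed by the surface, the target is $d(x)=\operatorname{dist}(x,\partial\Omega)$, the viscosity solution of the Eikonal equation
$$|\nabla u|=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$
The residual of (1) cannot tell $d$ from the other functions that satisfy the equation almost everywhere. Its gradient flow is also unstable (Yang et al., 2023).

Krishnan & Duraiswami (2025) respond to both problems with ViscoReg. In the form that performs best in their experiments, the loss is
$$E_\varepsilon(u)=\int_\Omega |r_\varepsilon(u)|,\qquad r_\varepsilon(u)=|\nabla u|-1-\varepsilon\Delta u, \tag{2}$$
and $\varepsilon$ decays piecewise linearly to zero. They model training by the gradient flow
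$$u_t=\nabla\cdot\Big(\operatorname{sign}(r)\frac{\nabla u}{|\nabla u|}\Big)+\varepsilon\Delta\operatorname{sign}(r),\qquad r=r_\varepsilon(u). \tag{3}$$
They show that a smoothed version of (3) is linearly stable about planar solutions, and they leave the influence of the initialization and the schedule open. We therefore ask: **does annealed training reach the SDF, from which initializations, and how quickly may the viscosity be removed?**

One might expect that the schedule must slow down as $\varepsilon\to0$. The limiting flow is a forward-backward equation, and the minimizers of (2) develop kinks. We show that no slowing down is needed. After a finite time the flow coincides with the minimizer of (2), and it follows that minimizer without lag down to $\varepsilon=0$. Our contributions are as follows.

- **Exact recovery.** Every solution of the annealed flow (3) arrives at $d$ at the end of the schedule, provided $|\dot\varepsilon|$ stays below a constant determined by the domain and the initial state (Theorem 2).
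- **Uniform stability.** We prove a weighted $L^1$ estimate for the linearized equation with a constant independent of $\varepsilon$. It requires no convexity of $\Omega$ and no assumption on the medial axis (Theorem 1).
- **Finite training sets.** For a linear model, annealed stochastic gradient descent (SGD) reaches any accuracy with polynomially many parameters and samples (Theorem 3).
- **Lower bounds.** Linear decay is the fastest order that the flow can follow. At a fixed viscosity, training can take time $e^{\rho/\varepsilon}$ for any $\rho$ below the inradius (Theorem 4).

## 2 Related Work

### 2.1 Surface Reconstruction

Classical Eikonal solvers select the viscosity solution through upwind discretization (Sethian, 1999). Pumarola et al. (2022) instead minimize a viscous Eikonal residual on a grid. ViscoReg carries this residual over to neural networks and anneals its coefficient. Our results separate annealed training from training at a fixed small viscosity by an exponential factor.

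### 2.2 Implicit Neural Representations

Gropp et al. (2020) prove that the Eikonal loss reproduces planes in a linear model. Lipman (2021) studies the minimizers of a phase-field loss. Yang et al. (2023) introduce the function-space view of training used here. None of these works proves convergence of training to the SDF of a general shape.

Krishnan & Duraiswami (2025) also bound the error in terms of the training loss, assuming that the gradient of the network never vanishes. However, a $C^1$ function that is uniformly close to $d$ has an interior maximum. Critical points are therefore unavoidable, and they are the main difficulty in Theorem 1.

### 2.3 Neural PDE Solvers

Wang et al. (2022) study when a small residual implies a small error for Hamilton–Jacobi–Bellman equations with fixed diffusion. Esteve-Yagüe et al. (2026) study when critical points and minimizing sequences of least-squares losses solve the equation. The closest result on dynamics is due to Bokanowski et al. (2026). For monotone finite-difference residuals, they exclude spurious critical points and give convergence rates that may depend on the grid. To our knowledge, Theorem 2 is the first global convergence result that follows a residual gradient flow through the vanishing viscosity limit.

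Several of our tools have classical sources. The link between semiconcavity and $L^1$ stability is due to Lin & Tadmor (2001), and Guermond & Popov (2008) minimize $L^1$ residuals of Hamilton–Jacobi equations. Estimating the derivative with respect to the viscosity by duality is the adjoint method of Evans (2010); see also Tran (2011) and Camilli et al. (2023). The usual $L^1$ argument needs a bound on the Hessian of the Hamiltonian, which $|p|$ lacks at $p=0$.

Exact tracking by a discontinuous vector field is known in control theory as a sliding mode (see Marinoschi, 2020). Finite termination is a familiar feature of sharp minima (Burke & Ferris, 1993). Following minimizers through a sequence of smoothed losses is graduated optimization (Hazan et al., 2016). Our lower bound uses the level set method of Talenti (1976) and the slow-motion argument of Bronsard & Kohn (1990).

## 3 Error Analysis

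Throughout, $\Omega\subset\mathbb R^n$ is a bounded connected open set with smooth boundary, and $n\in\{2,3\}$. As in the analysis of Krishnan & Duraiswami (2025), we work on the enclosed volume, and the flow keeps $u=0$ on $\partial\Omega$. We fix an initial viscosity $\varepsilon_0>0$. Unless stated otherwise, constants depend only on $\Omega$ and $\varepsilon_0$.

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. The space of finite signed measures is $\mathcal M=C_0(\Omega)^*$. Its norm $\|\cdot\|$ is the total variation, which equals $\|\cdot\|_1$ on functions.

### 3.1 The Viscous Eikonal Loss

An $L^1$ residual can concentrate, so the natural space is
$$X=\{u\in W^{1,1}_0(\Omega):\Delta u\in\mathcal M\},$$
with norm $\|\Delta u\|$. On this space $E_\varepsilon(u)=\|r_\varepsilon(u)\|$. Let $e_1,e_2,\dots$ be the orthonormal Dirichlet eigenfunctions of the Laplacian, and let $V_N\subset X$ be the span of the first $N$.

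For a measurable vector field with $|b|\le1$, put $L_b=-\varepsilon\Delta+b\cdot\nabla$. We call $b$ a *direction field* of $u$ if $b\cdot\nabla u=|\nabla u|$ almost everywhere. In that case $L_bu=r_\varepsilon(u)+1$. A *sign* of a measure $r$ is a Borel function $s$ with $|s|\le1$ and $\int s\,dr=\|r\|$.

**Lemma 1.** *Let $\varepsilon\ge\kappa>0$ and $|b|\le1$. The maps $L_b$ and $r_\varepsilon$ are bijections from $X$ to $\mathcal M$ with order-preserving inverses. There is $K=K(\Omega,\kappa)$ such that*
$$\varepsilon\|\Delta v\|\le K\|L_bv\|\qquad(v\in X).$$
*Every $u\in X$ is the $L^2$ limit of functions $u^N\in V_N$ with $E_\varepsilon(u^N)\to E_\varepsilon(u)$.*

Let $U_\varepsilon$ be the solution of $r_\varepsilon(U_\varepsilon)=0$. It is the unique minimizer of the loss.

**Lemma 2.** *For $0<\varepsilon\le\varepsilon_0$, the function $U=U_\varepsilon$ lies in $W^{3,p}(\Omega)$ for all $p<\infty$, and*
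$$0\le U\le C,\qquad|\nabla U|\le C,\qquad D^2U\le CI,\qquad|D^2U|\le C/\varepsilon.$$
*Moreover, for $0<\eta\le1$,*
$$\int_\Omega\frac{\eta^3}{(|\nabla U|^2+\eta^2)^{3/2}}\le C\eta,\qquad\text{and hence}\qquad|\{|\nabla U|\le\eta\}|\le C\eta. \tag{4}$$

The gradient bound and the vanishing viscosity theorem (Crandall & Lions, 1983) give $U_\varepsilon\to d$ uniformly as $\varepsilon\to0$.

### 3.2 Stability Uniform in the Viscosity

Write $a=\nabla U_\varepsilon/|\nabla U_\varepsilon|$ and $L=L_a$. This is the linearization of the residual at the minimizer. The constant in Lemma 1 blows up as $\kappa\to0$, but for this particular drift there is a uniform estimate.

**Theorem 1.** *The map $\varepsilon\mapsto U_\varepsilon\in X$ is differentiable and locally Lipschitz. There is $\Lambda=\Lambda(\Omega,\varepsilon_0)$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $v\in X$,*
$$\int_\Omega\big(1+|\partial_\varepsilon U_\varepsilon|\big)\,|v|\ \le\ \Lambda\,\|Lv\|. \tag{5}$$

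**Proof Sketch:** Put $y=C-\Delta U_\varepsilon\ge1$. A barrier for $L$ gives $|\partial_\varepsilon U_\varepsilon|\le Cy$. Although $y$ can have size $1/\varepsilon$, we construct a *bounded* function $\sigma$ with $L^*\sigma\ge y/2$, up to a negligible regularization of the drift. Then (5) follows by duality. The function $\sigma$ is built from a concave function of $|\nabla U_\varepsilon|$, whose concavity absorbs the singularity of $\nabla\cdot a$ at critical points. All proofs are given in full in the appendix.

The next lemma says that the negative gradient of the loss points toward $U_\varepsilon$, with a strength that does not fade as $u$ approaches $U_\varepsilon$.

**Lemma 3.** *There are $\bar\varepsilon=\bar\varepsilon(\Omega)$ and $c_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $u=U_\varepsilon+v\in X$. Suppose that $\varepsilon\ge\bar\varepsilon$ or $\|v\|_2\le c_0\varepsilon^{56}$. Then every direction field $b$ of $u$ and every sign $s$ of $r_\varepsilon(u)$ satisfy*
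$$\int s\,d(L_bv)\ \ge\ \tfrac12\|Lv\|.$$

## 4 Annealed ViscoReg

### 4.1 Energy Formulation and Gradient Flow

A *schedule* is a continuous nonincreasing function $\varepsilon:[0,T]\to[0,\infty)$ that is positive and locally Lipschitz on $[0,T)$. We allow a force $F\in L^\infty((0,T)\times\Omega)$ on the right side of (3). It can represent errors in the gradient or further terms in the loss. As usual for a nonsmooth energy, $\operatorname{sign}(0)$ may take any value in $[-1,1]$.

**Definition 4.1 (Solution).** A *solution* is a curve $u\in H^1_{\rm loc}([0,T);L^2(\Omega))$, locally bounded in $X$, with the following two properties. First, for almost every $t$ there are a direction field $b$ of $u(t)$ and a sign $s\in C_0(\Omega)$ of $r_{\varepsilon(t)}(u(t))$ such that
$$\int_\Omega(u_t-F)\phi=-\int_\Omega s\,d(L_b\phi)\qquad\text{for all }\phi\in X. \tag{6}$$
Second, for every $t<T$,
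$$E_{\varepsilon(t)}(u(t))+\frac12\int_0^t\|u_t\|_2^2\le E_{\varepsilon(0)}(u(0))+\int_0^t\Big(\frac12\|F\|_2^2+|\dot\varepsilon|\,\|\Delta u\|\Big). \tag{7}$$

Equation (6) is the weak form of (3), and (7) is its energy inequality.

**Lemma 4.** *A solution exists for every schedule, every force and every initial value $u_0\in X$.*

We obtain it as a limit of gradient flows of finite models with a smoothed sign function. Our results hold for all solutions, so uniqueness is not needed.

### 4.2 Exact Recovery in Finite Time

**Theorem 2.** *For every $\varepsilon_0>0$ there is $c=c(\Omega,\varepsilon_0)>0$ with the following property. Let $u_0\in X$, and take any schedule with $\varepsilon(0)=\varepsilon_0$ and $\varepsilon(T)=0$. Assume that*
$$|\dot\varepsilon|\le\frac{c}{1+E_{\varepsilon_0}(u_0)},\qquad\|F\|_\infty\le c. \tag{8}$$
*Then every solution with $u(0)=u_0$ satisfies*
$$u(t)=U_{\varepsilon(t)}\qquad\text{for all }T/2\le t<T.$$
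*In particular, $u(t)\to d$ uniformly as $t\uparrow T$. If $\varepsilon_0\ge2\bar\varepsilon$, then $E_{\varepsilon_0}(u_0)$ may be replaced by $\|u_0\|_2$ in (8).*

**Proof Sketch:** While $\varepsilon\ge\varepsilon_0/2$ and the residual is nonzero, the speed of the flow is bounded below. The loss therefore reaches zero in finite time. From then on, Lemma 3 provides a restoring term $\frac12\|Lv\|$. By Theorem 1, the force and the motion of the minimizer contribute at most $\Lambda c\|Lv\|$. The restoring term is the larger one at every viscosity, so $v$ remains zero.

For example, the linear schedule $\varepsilon(t)=\varepsilon_0(1-t/T)$ succeeds whenever $T\ge C(1+E_{\varepsilon_0}(u_0))$. Any piecewise linear decay profile succeeds once it is stretched over a long enough interval. Since $d$ has zero inviscid loss, an unforced continuation at $\varepsilon=0$ that dissipates this loss stays at $d$.

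The $L^1$ form of the loss is essential for exact tracking. The gradient of the squared residual vanishes when $r=0$, so its flow must lag behind a moving minimizer. This is consistent with the advantage of $L^1$ over $L^2$ reported by Krishnan & Duraiswami (2025).

## 5 Results on Sampling and Schedules

**Finite Models and Finite Training Sets:** Consider the model $u_\theta=\sum_{j\le N}\theta_je_j$, the analogue on $\Omega$ of a sine series. We take $J$ steps with learning rate $h=T/J$ and viscosities $\varepsilon_k=\varepsilon_0(1-k/J)$. Each step draws one independent uniform point $x_k\in\Omega$ and sets
$$\theta^{k+1}=\theta^k-h\,|\Omega|\,\nabla_\theta\big|r_{\varepsilon_k}(u_\theta)(x_k)\big|\Big|_{\theta=\theta^k}. \tag{9}$$
The derivative of $|\cdot|$ at the origin is taken to be zero.

**Theorem 3.** *Let $\varepsilon_0\ge2\bar\varepsilon$. There are a constant $C$ and an absolute exponent $m$ with the following property. Let $\delta,p\in(0,\frac12)$, and suppose that*
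$$T\ge C(1+|\theta^0|),\qquad N\ge C(T/\delta)^m,\qquad J\ge CN^m\log(1/p).$$
*Then $\|u_{\theta^J}-d\|_2\le\delta$ with probability at least $1-p$.*

The theorem assumes nothing about the trained function or its loss. The total learning rate $T$ is independent of the accuracy $\delta$.

**Limits on the Decay Schedule:** Let $R=\max d$ be the inradius of $\Omega$.

**Theorem 4.** *Let $F=0$.*

*(a) If $\varepsilon(T)=0$ and a solution equals $U_{\varepsilon(t)}$ for all $t$ near $T$, then $\varepsilon(t)\le C(\Omega)(T-t)$ for $t$ near $T$.*

*(b) Let $0<\rho<R$. There are $c,C>0$, depending only on $\Omega$ and $\rho$, with the following property. For each $\varepsilon\in(0,1]$ there is a smooth $u_0\in X$ with $\|u_0\|_2\le C$ such that every solution from $u_0$ with constant viscosity $\varepsilon$ satisfies*
$$\|u(t)-d\|_2\ge c\qquad\text{as long as }t\le c\,e^{\rho/\varepsilon}.$$

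By the last statement of Theorem 2, annealing from $\varepsilon_0=2\bar\varepsilon$ takes all the initializations in (b) exactly to $d$ in one fixed time. Annealing thus replaces an exponentially long training time by a constant.

## 6 Conclusion

The annealed $L^1$ ViscoReg flow selects the viscosity solution from every initialization, and it does so exactly and in finite time. Linear decay is sufficient, and it is the fastest order that permits exact tracking.

The results concern the enclosed volume with the boundary condition imposed exactly. They do not address finding that volume from a point cloud in a bounding box. A non-manifold penalty can be treated as a force only when its weight is small. Theorem 3 concerns linear models, and we have not optimized its exponent. Its extension to deep networks remains open.

#### Broader Impact Statement

This work is mathematical and involves no data or experiments.

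## A Appendix

### Function Spaces

We use four known facts. For the first three, see Ponce (2016) and Gilbarg & Trudinger (2001, Chapter 9). The fourth is due to Ambrosio et al. (2020).

**(F1)** The map $\Delta:X\to\mathcal M$ is bijective, and $X$ embeds compactly in $W_0^{1,4/3}\subset L^2$. Thus a bounded sequence in $X$ has a subsequence that converges in $W^{1,4/3}$ to an element of $X$, with weak\* convergence of the Laplacians. The loss is lower semicontinuous along such a subsequence.

**(F2)** Every $\mu\in\mathcal M$ is a weak\* limit of functions $f_k\in C_c^\infty(\Omega)$ with $\|f_k\|_1\le\|\mu\|$. They can be chosen nonnegative if $\mu\ge0$.

**(F3)** If $v\in W^{1,4/3}$ has smooth boundary values and $L_bv$ is bounded, then iterating the $L^p$ estimates gives $v\in W^{2,p}$ for all $p<\infty$. A $W^{2,p}$ function with $p>n$ and $L_bv\ge0$ almost everywhere attains its minimum on the boundary.

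**(F4)** For $u\in X$, the absolutely continuous part of $\Delta u$ vanishes almost everywhere on $\{\nabla u=0\}$.

We also need the interpolation inequality
$$\|\nabla v\|_1^2\le C\|v\|_{4/3}\|\Delta v\|\qquad(v\in X). \tag{10}$$
By (F1) and (F2), it suffices to prove it for smooth $v\ne0$. Put $k=\|v\|_{4/3}$. Test $-\Delta v$ with $\int_0^v(k+|\tau|)^{-4/3}d\tau$, whose absolute value is at most $3k^{-1/3}$. This gives
$$\int|\nabla v|^2(k+|v|)^{-4/3}\le3k^{-1/3}\|\Delta v\|.$$
Since $\int(k+|v|)^{4/3}\le Ck^{4/3}$, Cauchy–Schwarz yields (10).

Next, $\|v\|_{4/3}^2\le\|v\|_1\|v\|_2\le C\|v\|_1\|\Delta v\|$. Hence $\varepsilon\|\Delta v\|\le\|L_bv\|+C\|v\|_1^{1/4}\|\Delta v\|^{3/4}$, and Young's inequality gives
$$\|\Delta v\|\le2\varepsilon^{-1}\|L_bv\|+C\varepsilon^{-4}\|v\|_1. \tag{11}$$

### A.1 Viscous Solutions

#### A.1.1 Proof of Lemma 1

Suppose the estimate fails. Then there are $v_k\in X$ and fields $|b_k|\le1/\kappa$ with $\|\Delta v_k\|=1$ and $\|\Delta v_k-b_k\cdot\nabla v_k\|\to0$. Along a subsequence, $v_k\to v$ in $W^{1,4/3}$ and $b_k\to b_\infty$ weak\* in $L^\infty$. The limit satisfies $\|\nabla v\|_1\ge\kappa$ and $\Delta v=b_\infty\cdot\nabla v$. By (F3), $v=0$, a contradiction.

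The method of continuity now shows that $L_b$ is bijective. Its inverse preserves order on bounded data by (F3), and on measures by (F1) and (F2).

For the nonlinear map, note that
$$r_\varepsilon(u)-r_\varepsilon(u')=L_\beta(u-u'),\qquad\beta=\frac{\nabla u+\nabla u'}{|\nabla u|+|\nabla u'|}, \tag{12}$$
with $\beta=0$ where both gradients vanish. This gives injectivity and comparison.

To solve $r_\varepsilon(u)=\mu$, consider the compact map $\Phi(u)=(-\varepsilon\Delta)^{-1}(\mu+1-|\nabla u|)$ on $W_0^{1,4/3}$. If $u=\tau\Phi(u)$ with $0\le\tau\le1$, then $L_{\tau b}u=\tau(\mu+1)$ for a direction field $b$ of $u$. Such $u$ are uniformly bounded, so Schaefer's theorem gives a fixed point.

Finally, approximate $r_\varepsilon(u)$ by $f_k$ as in (F2), and solve $r_\varepsilon(u_k)=f_k$. Compactness and uniqueness give $u_k\to u$ in $L^2$, and $E_\varepsilon(u_k)\to E_\varepsilon(u)$. Each $u_k$ lies in $H^2\cap H_0^1$, where its eigenfunction expansion converges. A diagonal sequence proves the last claim. ∎

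#### A.1.2 Proof of Lemma 2

By (F3), $U\in W^{2,p}$. Then $\varepsilon\Delta U=|\nabla U|-1$ lies in $W^{1,p}$, so $U\in W^{3,p}$ and in particular $U\in C^2(\bar\Omega)$. These bounds are uniform when $\varepsilon$ is bounded away from zero. For the pointwise estimates we may therefore assume that $\varepsilon$ is small.

On $\{\nabla U=0\}$ we have $\Delta U=-1/\varepsilon$, while $D^2U=0$ almost everywhere on that set. The set is therefore null. Almost everywhere,
$$LU=1,\qquad\varepsilon\nabla\Delta U=D^2U\,a,\qquad L(\partial_eU)=0\quad\text{for every unit vector }e. \tag{13}$$

**Barriers.** Choose $\delta,m_1>0$ such that $d$ is smooth with $|\Delta d|\le m_1$ on $\{d\le2\delta\}$, and $\Delta d\le m_1$ in $\Omega$ as a distribution. The latter is possible because $D^2d\le I/d$. In particular $d\in X$. Define $H$ by $H(0)=0$ and
$$H'(t)=\frac{(1-e^{(t-\delta)/\varepsilon})_+}{1+m_1\varepsilon}.$$
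Then $r_\varepsilon(H(d))\le(1+m_1\varepsilon)H'-\varepsilon H''-1\le0$. Also $r_\varepsilon((1+2m_1\varepsilon)d)\ge0$ when $2m_1\varepsilon\le1$. Lemma 1 gives
$$0\le H(d)\le U\le(1+2m_1\varepsilon)d.$$
Hence $|U-d|\le C\varepsilon^2$ on $\{d\le3\varepsilon\}$.

**The Hessian on the boundary.** For $x_0\in\partial\Omega$, let $W(z)=\varepsilon^{-2}(U-d)(x_0+\varepsilon z)$ on the part of $B_3$ that corresponds to $\Omega$. This function is uniformly bounded and vanishes on the rescaled boundary. It solves
$$\Delta W=\frac{2\nabla d+\varepsilon\nabla W}{1+|\nabla d+\varepsilon\nabla W|}\cdot\nabla W-\Delta d,$$
where the derivatives of $d$ are evaluated at $x_0+\varepsilon z$.

The drift has length at most one, and the rescaled boundaries are uniformly smooth. Boundary $W^{2,p}$ estimates therefore bound $W$ in $C^{1,1/2}$ on the part lying in $B_2$. The right side is then bounded in $C^{1/2}$, and Schauder estimates give $|D^2W(0)|\le C$. Thus $|D^2U|\le C$ on $\partial\Omega$.

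**The Hessian in the interior.** Every translate of $U$ satisfies $LU(\cdot+te)\le1$, because $a\cdot p\le|p|$. Hence $q=U(\cdot+te)+U(\cdot-te)-2U$ satisfies $Lq\le0$ on $\{d>t\}$, and it attains its maximum on the boundary of that set. Dividing by $t^2$ and letting $t\to0$ gives $D^2U\le CI$.

It follows that $|\nabla U|=1+\varepsilon\Delta U\le C$. Since $\Delta U\ge-1/\varepsilon$, we also obtain $|D^2U|\le C/\varepsilon$.

**Proof of (4).** The following notation is used again below:
$$A=D^2U,\qquad w=\sqrt{|\nabla U|^2+\eta^2},\qquad\beta=\nabla U/w,\qquad P=I-\beta\otimes\beta\ge\frac{\eta^2}{w^2}I.$$
Differentiating and using (13), we get
$$\nabla w=A\beta,\qquad\nabla\cdot\beta=\frac{\operatorname{tr}(PA)}w,\qquad\Delta w=\frac{\beta\cdot Aa}\varepsilon+\frac{\operatorname{tr}(PA^2)}w. \tag{14}$$
Integrating the last identity over $\Omega$ gives $\int\eta^2w^{-3}|A|^2\le C\varepsilon^{-2}$. Where $|\nabla U|\le\frac12$, the equation implies $|A|^2\ge1/(4n\varepsilon^2)$. Elsewhere $\eta^2w^{-3}\le8$. Hence $\int\eta^2w^{-3}\le C$, which is (4). ∎

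### A.2 Proofs of the Stability Estimates

We first estimate the linearization error. Let $u=U+v$ have residual $r$ and direction field $b$. Then
$$r-Lv=|\nabla u|-a\cdot\nabla u\ge0,\qquad L_bv-r=|\nabla U|-b\cdot\nabla U\ge0.$$
Consequently
$$\|r-Lv\|+\|L_bv-r\|=D:=\int(b-a)\cdot\nabla v. \tag{15}$$

We have $|b-a|\le\min(2,\,2|\nabla v|/|\nabla U|)$. For $0<t\le1$, this is at most $2t$ outside $\{|\nabla U|\le t\}\cup\{|\nabla v|\ge t^2\}$. By (4),
$$\|b-a\|_4^4\le C\big(t+t^{-2}\|\nabla v\|_1\big).$$
Take $t=\|\nabla v\|_1^{1/3}$ if this is at most one, and use $|b-a|\le2$ otherwise. In both cases $\|b-a\|_4\le C\|\nabla v\|_1^{1/12}$. Hölder's inequality and (F1) give
$$D\le C\|\Delta v\|^{13/12}. \tag{16}$$

#### A.2.1 Proof of Theorem 1

Define $Z=Z_\varepsilon=L^{-1}\Delta U$. We prove (5) with $Z$ in place of $\partial_\varepsilon U$, and identify the two in Step 5. When $\varepsilon$ is bounded away from zero, Lemma 1 gives $\|Z\|_2\le C$ and $\|v\|_2\le C\|Lv\|$, which suffices. In Steps 1–4 we therefore take $\varepsilon$ small.

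By Lemma 2, there is $M\ge1$, independent of $\varepsilon$, such that $S=MI-A\ge I$. Put
$$y=\operatorname{tr}S=nM+(1-|\nabla U|)/\varepsilon.$$
For $nM\varepsilon\le1$ we have
$$1\le y\le2/\varepsilon,\qquad1-\varepsilon y\le|\nabla U|\le2,\qquad|A|\le Cy,\qquad\varepsilon A^2\le\varepsilon M^2I+2S. \tag{17}$$
The last inequality follows from $A^2\le M^2I+S^2$ and $\varepsilon S\le2I$.

**Step 1: $|Z|\le Cy$.** For a unit vector $e$, let $y_e=nM+(1-\partial_eU)/\varepsilon$. Then $y\le y_e\le4/\varepsilon$, and $Ly_e=0$ by (13). The function
$$\Psi=2Uy_e+16\varepsilon y_e\log\frac4{\varepsilon y_e}$$
satisfies $0\le\Psi\le Cy_e$. Since $|\nabla U|\le2$,
$$L\Psi=2y_e-4\varepsilon\nabla y_e\cdot\nabla U+\frac{16\varepsilon^2|\nabla y_e|^2}{y_e}\ge y_e+\frac{(y_e-4\varepsilon|\nabla y_e|)^2}{y_e}\ge y.$$
As $|LZ|=|\Delta U|\le Cy$, the maximum principle gives $|Z|\le C\Psi\le Cy_e$. Minimizing over $e$ at each point proves the claim.

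**Step 2: a barrier for the adjoint.** Take $\eta=3e^{-1/\sqrt\varepsilon}$ in (14), so that $\eta\le w\le3$. Write $L_\beta^*\sigma=-\varepsilon\Delta\sigma-\nabla\cdot(\beta\sigma)$. Define $g$ on $[\eta,3]$ by
$$g(\eta)=7,\qquad g'(t)=1+\sqrt\varepsilon\log(3/t).$$
Then $1\le g'\le2$, $7\le g\le13$ and $g''(t)=-\sqrt\varepsilon/t$. By (14),
$$L_\beta^*g(w)=\frac{\varepsilon^{3/2}|A\beta|^2}w-g'\,\beta\cdot A(a+\beta)-\frac{\operatorname{tr}\big(P(\varepsilon g'A^2+gA)\big)}w.$$

Since $\beta$ is a nonnegative multiple of $a$, we have $-g'\beta\cdot A(a+\beta)\ge\beta\cdot S\beta-4M$. By (17),
$$-(\varepsilon g'A^2+gA)\ge(g-2g')S-CI\ge3S-CI.$$
Thus there is $C_1>0$, independent of $\varepsilon$, such that
$$L_\beta^*g(w)\ge\beta\cdot S\beta+\frac{3\operatorname{tr}(PS)+\varepsilon^{3/2}|A\beta|^2-C_1}w. \tag{18}$$

Note that $y=\beta\cdot S\beta+\operatorname{tr}(PS)$, and both terms are nonnegative. There are three cases.

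- If $w\ge\frac12$, the right side of (18) is at least $y-2C_1$.
- If $w<\frac12$ and $\operatorname{tr}(PS)\ge C_1$, it is at least $y$.
- If $w<\frac12$ and $\operatorname{tr}(PS)<C_1$, then $y\ge1/(2\varepsilon)$, so $|A\beta|\ge-\beta\cdot A\beta\ge1/(2\varepsilon)-C_1-M$. For small $\varepsilon$ this gives $\varepsilon^{3/2}|A\beta|^2\ge C_1$, and the right side is again at least $y$.

Hence $L_\beta^*g(w)\ge y-2C_1$ almost everywhere.

**Step 3: removing the constant.** Let $\sigma=e^{-C_1U}g(w)$, so that $0<\sigma\le13$. Then
$$e^{C_1U}L_\beta^*\sigma=L_\beta^*g(w)+C_1g\,\beta\cdot\nabla U+\varepsilon\big(2C_1g'A\beta\cdot\nabla U+C_1g\Delta U-C_1^2g|\nabla U|^2\big).$$
By (17), the last term is at least $-C\varepsilon y$. Also $\beta\cdot\nabla U\ge|\nabla U|-\eta\ge1-\eta-\varepsilon y$. Since $g(1-\eta)\ge2$, the right side is at least $(1-C\varepsilon)y$. Therefore $L_\beta^*\sigma\ge cy$ for small $\varepsilon$.

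**Step 4: duality.** Let $0\le f\in C_c^\infty(\Omega)$ and $v=L^{-1}f\ge0$. The outward normal derivative $\partial_\nu v$ is nonpositive, so
$$c\int yv\le\int vL_\beta^*\sigma=\int\sigma L_\beta v+\varepsilon\int_{\partial\Omega}\sigma\,\partial_\nu v\le13\|f\|_1+13\|a-\beta\|_4\|\nabla v\|_{4/3}.$$
Since $|a-\beta|\le\eta/w\le1$, estimate (4) gives $\|a-\beta\|_4\le C\eta^{1/4}$. By (F1) and (11), the last term is at most
$$C\eta^{1/4}\big(\varepsilon^{-1}\|f\|_1+\varepsilon^{-4}\|v\|_1\big).$$
Now $\eta^{1/4}\varepsilon^{-4}\to0$ and $y\ge1$, so this term can be absorbed. We obtain $\int yv\le C\|f\|_1$.

By (F1) and (F2), this bound extends to nonnegative measures $f$. A general $v\in X$ satisfies $|v|\le L^{-1}|Lv|$, so $\int y|v|\le C\|Lv\|$. With Step 1, this proves (5) for $Z$.

**Step 5: differentiability.** Now let $\varepsilon\in(0,\varepsilon_0]$ be arbitrary. The bound just proved and (11) give
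$$\|\Delta v\|\le C\varepsilon^{-4}\|Lv\|\qquad(v\in X). \tag{19}$$
Take $v=U_{\varepsilon+\tau}-U_\varepsilon$. Since $r_\varepsilon(U_{\varepsilon+\tau})=\tau\Delta U_{\varepsilon+\tau}$, Lemma 1 and (12) give $\|\Delta v\|=O(|\tau|)$. By (15) and (16),
$$\|L(v-\tau Z_\varepsilon)\|\le|\tau|\,\|\Delta v\|+C\|\Delta v\|^{13/12}=o(|\tau|). \tag{20}$$
Thus $Z_\varepsilon=\partial_\varepsilon U_\varepsilon$ in $X$.

Finally, $\|\Delta U\|\le C$, because $\Delta U\le C$ and $|\int\Delta U|\le C$. So (19) gives $\|\Delta Z_\varepsilon\|\le C\varepsilon^{-4}$, and the map is locally Lipschitz. ∎

We record two consequences. Inserting this Lipschitz bound into (20) and applying (19) gives, for $\varepsilon,\varepsilon+\tau\in[\kappa,\varepsilon_0]$,
$$\|Z_\varepsilon\|_2\le C\kappa^{-4},\qquad\|U_{\varepsilon+\tau}-U_\varepsilon-\tau Z_\varepsilon\|_2\le C\kappa^{-9}|\tau|^{13/12}. \tag{21}$$
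Also $\|Z_\varepsilon\|_1\le\Lambda\|\Delta U\|\le C$. Integrating in $\varepsilon$ gives
$$\|U_\varepsilon-d\|_2^2\le C\|U_\varepsilon-d\|_1\le C\varepsilon. \tag{22}$$

#### A.2.2 Proof of Lemma 3

By (15),
$$\int s\,d(L_bv)\ge\|r\|-\|L_bv-r\|\ge\|Lv\|-D.$$
It therefore suffices to show that $D\le\frac12\|Lv\|$.

For $\varepsilon\ge1$, Lemma 1 gives $D\le2\|\nabla v\|_1\le C(\Omega)\varepsilon^{-1}\|Lv\|$. This determines $\bar\varepsilon$.

For arbitrary $\varepsilon$, (10) gives $D\le C\|v\|_2^{1/2}\|\Delta v\|^{1/2}$. Take the geometric mean of this bound and (16), with weights $\frac17$ and $\frac67$. Then use (19):
$$D\le C\|v\|_2^{1/14}\|\Delta v\|\le C\varepsilon^{-4}\|v\|_2^{1/14}\|Lv\|.$$
This determines $c_0$. ∎

### A.3 The Gradient Flow

#### A.3.1 Proof of Lemma 4

**Finite models.** Write $\langle z\rangle=(|z|^2+N^{-2})^{1/2}$. For $u^N\in V_N$, put
$$r^N=\langle\nabla u^N\rangle-1-\varepsilon\Delta u^N,\qquad s^N=\frac{r^N}{\langle r^N\rangle},\qquad b^N=\frac{\nabla u^N}{\langle\nabla u^N\rangle},\qquad E^N=\int\langle r^N\rangle.$$
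Then $|E^N-E_\varepsilon(u^N)|\le2|\Omega|/N$. Starting from the approximations of $u_0$ in Lemma 1, solve
$$\int(u^N_t-F)\phi+\int s^Nb^N\cdot\nabla\phi=\varepsilon\int s^N\Delta\phi\qquad(\phi\in V_N). \tag{23}$$
This ordinary differential equation has a bounded right side that is locally Lipschitz in $u^N$, so the solution is global. Testing with $u_t^N$ gives
$$\frac{d}{dt}E^N+\frac12\|u_t^N\|_2^2\le\frac12\|F\|_2^2-\dot\varepsilon\int s^N\Delta u^N. \tag{24}$$

Fix $T'<T$. On $[0,T']$, Lemma 1 bounds $\|\Delta u^N\|$ by a multiple of $1+E^N$. Gronwall's inequality then bounds $u^N$ in $L^\infty(0,T';X)\cap H^1(0,T';L^2)$.

By (F1) and Arzelà–Ascoli, a subsequence converges in $C([0,T'];W^{1,4/3})$ to a curve $u$, for every $T'<T$. We may also assume that $u^N_t\to u_t$ weakly in $L^2$, and that $s^N\to s$ and $s^Nb^N\to\xi$ weak\*. Then $|s|,|\xi|\le1$, and $\xi=s\nabla u/|\nabla u|$ wherever $\nabla u\ne0$.

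**The limit equation.** For almost every $t$ and all $\phi\in H^2\cap H^1_0$, we obtain
$$\int(u_t-F)\phi+\int\xi\cdot\nabla\phi=\varepsilon\int s\,\Delta\phi. \tag{25}$$
By (F1), the left side is a weak\* sequentially continuous functional of $\Delta\phi\in\mathcal M$. Since $C_0(\Omega)$ is separable, the Krein–Šmulian theorem represents this functional by an element of $C_0(\Omega)$. Hence $s(t)\in C_0(\Omega)$, and (25) holds for all $\phi\in X$.

**Identification of the sign.** Test (23) with $u^N$ and (25) with $u$. Comparing the two shows that
$$\int s^N\Delta u^N\to\int s\,d(\Delta u)\quad\text{weakly in }L^2(0,T').$$
With lower semicontinuity, this turns (24) into (7). It also shows that $\int s^Nr^N\to\int s\,dr$ weakly, where $r=r_\varepsilon(u)$.

Since $s^Nr^N\ge|r^N|-1/N$, Fatou's lemma gives $\int_0^{T'}\|r\|\le\int_0^{T'}\int s\,dr$. Thus $s$ is a sign of $r$ for almost every $t$.

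By (F4), $r$ has density $-1$ on $\{\nabla u=0\}$, so $s=-1$ almost everywhere there. Put $b=-\xi$ on that set and $b=\nabla u/|\nabla u|$ elsewhere. Then $\xi=sb$, and (25) is (6). ∎

#### A.3.2 Proof of Theorem 2

Let $\ell\le c$ denote the bound on $|\dot\varepsilon|$ in (8), and set $t_0=\varepsilon_0/(2\ell)$. Then $t_0\le T/2$, and $\varepsilon\ge\varepsilon_0/2$ on $[0,t_0]$.

**Reaching the minimizer.** Let $K=K(\Omega,\varepsilon_0/2)$. By Lemma 1 and (F1), there is $\gamma>0$ such that $\gamma\|\phi\|_2\le\|L_b\phi\|$ for all $\phi\in X$, $|b|\le1$ and $\varepsilon\ge\varepsilon_0/2$. Choose $c$ so that $\|F\|_2\le\gamma/4$.

Suppose the residual $r$ is nonzero throughout $[0,t_0]$. Taking $\phi=L_b^{-1}r$ in (6) gives
$$\|r\|\le\|u_t-F\|_2\,\|r\|/\gamma.$$
Hence $\|u_t\|_2\ge3\gamma/4$, and $\frac12\|u_t\|_2^2-\frac12\|F\|_2^2\ge\gamma^2/4$.

Put $Y(t)=E_{\varepsilon(t)}(u(t))+|\Omega|+\gamma^2t/4$. Since $L_bu=r+1$, we have $\|\Delta u\|\le2KY/\varepsilon_0$. Inequality (7) becomes
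$$Y(t)\le Y(0)+\frac K{t_0}\int_0^tY.$$
Gronwall's inequality gives $\gamma^2t_0/4\le e^K(E_{\varepsilon_0}(u_0)+|\Omega|)$. But $t_0=\varepsilon_0(1+E_{\varepsilon_0}(u_0))/(2c)$, so this is false for small $c$. Therefore $u(t_1)=U_{\varepsilon(t_1)}$ for some $t_1\le t_0$.

**Following the minimizer.** Put $v(t)=u(t)-U_{\varepsilon(t)}$, and require $c\le1/(4\Lambda)$. At almost every time at which Lemma 3 applies, (6) and Theorem 1 give
$$\frac12\frac d{dt}\|v\|_2^2=-\int s\,d(L_bv)+\int(F-\dot\varepsilon\,\partial_\varepsilon U_\varepsilon)v\le-\frac14\|Lv\|. \tag{26}$$
Thus $\|v\|_2$ is nonincreasing while it is below $c_0\varepsilon(t)^{56}$. This threshold is continuous and positive on $[0,T)$, and $v(t_1)=0$. Hence $v=0$ on $[t_1,T)$.

**Large initial viscosity.** If $\varepsilon_0\ge2\bar\varepsilon$, then (26) holds almost everywhere on $[0,t_0]$, and its right side is at most $-\gamma\|v\|_2/4$. So $v$ vanishes by time $4\|v(0)\|_2/\gamma$, provided this is at most $t_0$. That is the case when $\ell=c/(1+\|u_0\|_2)$ with $c$ small. The preceding paragraph then applies unchanged. ∎

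### A.4 Proof of Theorem 3

Put $\kappa=c\delta^2/T<\varepsilon_0/2$, with $c$ small, and $\zeta=\frac12(c_0\kappa^{56})^2$. Define
$$\hat\varepsilon_k=\max(\varepsilon_k,\kappa),\qquad W_k=U_{\hat\varepsilon_k},\qquad v_k=u_{\theta^k}-W_k,\qquad q_k=\|v_k\|_2^2.$$
Let $\ell_k=(\hat\varepsilon_k-\hat\varepsilon_{k+1})/h$. Then $0\le\ell_k\le\varepsilon_0/T\le1/(4\Lambda)$.

Let $s_k$ and $b_k$ be the sign and the direction field used in (9), and put $L_k=-\varepsilon_k\Delta+b_k\cdot\nabla$. The update is $u_{\theta^{k+1}}=u_{\theta^k}-hg_k$, where
$$g_k=|\Omega|\,s_k(x_k)\sum_{j\le N}(L_ke_j)(x_k)\,e_j.$$

**One step.** Weyl's law and elliptic regularity give $\|g_k\|_2\le CN^{m_0}$ for an absolute constant $m_0$. Put $B=CTN^{m_0}\kappa^{-9}$. By (21),
$$v_{k+1}=v_k-hg_k+h\ell_kZ_{\hat\varepsilon_k}+\omega_k,\qquad\|\omega_k\|_2\le BJ^{-13/12}.$$
Both $\|hg_k\|_2$ and $\|v_{k+1}-v_k\|_2$ are at most $B/J$, and $\|v_k\|_2\le B$.

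Let $\Pi_N$ be the orthogonal projection onto $V_N$. Conditionally on the past, the mean of $\int g_kv_k$ is
$$\int s_kL_k\Pi_Nv_k=\int s_kL_kv_k+\int s_kL_k(W_k-\Pi_NW_k).$$
The absolute value of the last term is at most $C\|(I-\Pi_N)\Delta W_k\|_2$.

By Lemma 2 and (13), the $W^{1,\infty}$ norm of $\Delta W_k$ is at most $C\kappa^{-2}$. Cut this function off in a boundary layer of width $t$. The change has $L^2$ norm at most $C\kappa^{-2}t^{1/2}$, and the result has $H^1_0$ norm at most $C\kappa^{-2}t^{-1/2}$. Take $t=\lambda_N^{-1/2}$, where $\lambda_N\ge cN^{2/3}$ is the $N$th eigenvalue. This gives
$$\|(I-\Pi_N)\Delta W_k\|_2\le C\kappa^{-2}N^{-1/6}.$$

Set $\Gamma_k=\int s_kL_kv_k-\ell_k\int Z_{\hat\varepsilon_k}v_k$. Expanding $q_{k+1}$, we find
$$q_{k+1}\le q_k-2h\Gamma_k+\xi_k+Ch\kappa^{-2}N^{-1/6}+3B^2J^{-13/12},$$
where the $\xi_k$ are martingale differences with $|\xi_k|\le4B^2/J$.

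**Accumulated errors.** By the maximal Azuma–Hoeffding inequality, all partial sums of the $\xi_k$ have absolute value at most $\zeta/4$, except with probability $2\exp(-J\zeta^2/(512B^4))$. For large enough $m$ and $C$, the hypotheses make this probability at most $p$. They also give
$$CT\kappa^{-2}N^{-1/6}+3B^2J^{-1/12}\le\zeta/2.$$
So, with probability at least $1-p$,
$$q_i\le q_j+\zeta-2h\sum_{j\le k<i}\Gamma_k\qquad\text{for all }0\le j<i\le J. \tag{27}$$
We work on this event.

**Reaching the minimizer.** For $k\le J/2$ we have $\varepsilon_k\ge\bar\varepsilon$. As in (26), $\Gamma_k\ge\gamma\sqrt{q_k}/4$.

Suppose that $q_k>\zeta$ for all these $k$. If $q_k\ge q_j/2$ on a block $j\le k<i$ of such indices, then (27) and $q_i\ge0$ give $h(i-j)\le4\sqrt{2q_j}/\gamma$. Divide the indices into consecutive maximal blocks of this kind. The initial value of $q$ at least halves from each block to the next. Summing a geometric series gives $T/2\le20\sqrt{q_0}/\gamma$, which contradicts the hypothesis on $T$. Hence $q_j\le\zeta$ for some $j\le J/2$.

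**Following the minimizer.** If $\varepsilon_k>\kappa$ and $q_k\le2\zeta$, then Lemma 3 and Theorem 1 give $\Gamma_k\ge0$. By (27) and induction, $q_k\le2\zeta$ and $\Gamma_k\ge0$ for all $k\ge j$ with $\varepsilon_k>\kappa$.

For the remaining steps, $\ell_k=0$ and $|L_kU_\kappa|\le C$. Therefore
$$\Gamma_k=E_{\varepsilon_k}(u_{\theta^k})+\int s_k(1-L_kU_\kappa)\ge-C.$$
There are at most $J\kappa/\varepsilon_0$ such steps, so (27) gives $q_J\le2\zeta+CT\kappa$. With (22), we conclude that $\|u_{\theta^J}-d\|_2^2\le CT\kappa\le\delta^2$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Part (a)

The boundary has positive mean curvature at a point farthest from the origin. Near that point, $d$ is smooth and $\Delta d<0$. Choose a nonzero $\psi\ge0$ in $C_c^\infty(\Omega)$ supported there, and put $\phi=\nabla\cdot(\psi\nabla d)$.

Since $\varepsilon\Delta U_\varepsilon=|\nabla U_\varepsilon|-1\ge\nabla d\cdot\nabla(U_\varepsilon-d)$, we have for small $\varepsilon$
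$$\int(d-U_\varepsilon)\phi\le\varepsilon\int U_\varepsilon\Delta\psi=\varepsilon\Big(\int\psi\Delta d+o(1)\Big)\le-c\varepsilon.$$
On the other hand, (6) gives $|\frac d{dt}\int u\phi|\le\|L_b\phi\|\le C(\Omega)$ once $\varepsilon\le1$. Integrating from $t$ to $T$ gives $c\,\varepsilon(t)\le C(T-t)$. ∎

#### A.5.2 Part (b)

In this proof, constants depend only on $\Omega$ and $\rho$. Translate $\Omega$ so that $B_R\subset\Omega$, and let $m_\varepsilon=\int_{\mathbb R^n}e^{-|x|/\varepsilon}dx$. We construct a function with the wrong sign near which the loss can decrease only by an exponentially small amount.

**A lower bound on the loss.** We claim that, for $u\in X$,
$$|\{u<0\}|>|B_\rho|\quad\Longrightarrow\quad E_\varepsilon(u)\ge m_\varepsilon-Ce^{-\rho/\varepsilon}. \tag{28}$$
The hypothesis is open in $L^2$, so by Lemma 1 we may assume $u\in V_N$. Then $u$ is real analytic and nonconstant, and its critical set is null.

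For $t<0$, define $\varrho(t)$ by $|B_{\varrho(t)}|=|\{u<t\}|$. Let $\mathcal P(t)$ be the perimeter of $\{u<t\}$, and let $Q(t)=\int_{\{u<t\}}\Delta u$. By the coarea formula, $\varrho$ and $Q$ are absolutely continuous.

For almost every $t\in(\min u,0)$ we have $Q=\int_{\{u=t\}}|\nabla u|$. Cauchy–Schwarz gives $\mathcal P^2\le Q\,|\partial B_\varrho|\,\varrho'$, and the isoperimetric inequality gives $\mathcal P\ge|\partial B_\varrho|$. Hence $\mathcal P\le Q\varrho'$.

Put $G(t)=(e^{-\varrho(t)/\varepsilon}-e^{-\rho/\varepsilon})_+$ for $t<0$, and $G(t)=0$ for $t\ge0$. By hypothesis, $G$ vanishes near zero. Then
$$\varepsilon\int G(u)\Delta u=-\varepsilon\int G'Q\,dt\ge\int G\,\mathcal P\,dt=\int G(u)|\nabla u|.$$
Since $0\le G\le1$, it follows that
$$E_\varepsilon(u)\ge-\int G(u)\,r_\varepsilon(u)\ge\int G(u)=\int_{B_\rho}\big(e^{-|x|/\varepsilon}-e^{-\rho/\varepsilon}\big)dx.$$
This proves (28).

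**The initialization.** Define
$$\Theta(x)=\begin{cases}|x|+\varepsilon\log|x|+\text{const},&n=2,\\ |x|+2\varepsilon\log|x|-2\varepsilon^2/|x|+\text{const},&n=3,\end{cases}$$
with the constant chosen so that $\Theta=0$ on $\partial B_R$. Direct computation gives $r_\varepsilon(\Theta)=-m_\varepsilon\delta_0$, where $\delta_0$ is the Dirac mass at the origin.

Let $u_*\in X$ solve the same equation. Since $0\le\Theta\le C$ on $\partial\Omega$, (12) and (F3) give $\Theta-C\le u_*\le\Theta$. Hence
$$\|u_*\|_2\le C,\qquad u_*\le|x|-R\ \text{ on }B_R,\qquad E_\varepsilon(u_*)=m_\varepsilon.$$
By the second bound, there is $\delta>0$, independent of $\varepsilon$, such that $\|u-u_*\|_2\le2\delta$ implies both $|\{u<0\}|>|B_\rho|$ and $\|u-d\|_2\ge\delta$. Use Lemma 1 to choose $u_0\in V_N$ with
$$\|u_0-u_*\|_2\le\delta,\qquad E_\varepsilon(u_0)\le m_\varepsilon+e^{-\rho/\varepsilon}.$$

**Slow motion.** Let $t$ be the first time at which $\|u(t)-u_0\|_2=\delta$, if there is one. Up to that time, $\|u-d\|_2\ge\delta$. By (7) and (28),
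$$\delta^2\le t\int_0^t\|u_t\|_2^2\le2t\big(E_\varepsilon(u_0)-E_\varepsilon(u(t))\big)\le Ct\,e^{-\rho/\varepsilon}.$$
Hence $t\ge ce^{\rho/\varepsilon}$. ∎
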